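# Memoryless and Permissive Epistemic Protocols Lie Beyond Automata Techniques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aucher, Maubert and Pinchinat proved that epistemic protocol synthesis is decidable for propositional event models. They suggested moving on to *permissive* protocols, by analogy with strategies that contain all memoryless winning strategies. We determine how far this can go when a memoryless protocol is one that depends only on the current epistemic model up to bisimulation. For a fixed LTL goal, required on all branches, the existence of a permissive protocol is decidable if and only if the goal is a safety property. For linear-time epistemic goals the problem is $\Pi^1_1$-complete, already for a co-Büchi goal. For such goals, whenever a permissive protocol exists there is a hyperarithmetical one, and this bound is optimal for the goal "$p$ and $q$ each hold infinitely often". Finally, for each Muller goal, the existence of a memoryless solution is either equivalent to the existence of a solution or $\Sigma^1_1$-complete. All lower bounds use propositional events, two agents, equivalence relations, and goals without knowledge operators.

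## 1 Introduction

Epistemic planning asks for a sequence of events that brings a group of agents to a desired state of knowledge [5]. The events are described in Dynamic Epistemic Logic (DEL). The problem is undecidable [5, 2], even without postconditions and with preconditions of modal depth one [1], but it is decidable for propositional events [18]. Aucher, Maubert and Pinchinat [3] explained this by showing that propositional events generate a regular structure. They deduced that one can also synthesize *protocols*, that is, trees of infinite plans, from epistemic temporal goals. Their approach has since been extended to chain-monadic second-order goals [7] and to games with hierarchical information [11].

A protocol is more useful when it forbids less, but outside safety goals there is usually no greatest solution. The closing section of [3] therefore points to the permissive strategies of Bernet, Janin and Walukiewicz [4]. These are winning strategies that contain all memoryless winning strategies, and in finite parity games they always exist and can be computed. The authors suggest looking for similar notions for epistemic protocols, without fixing a definition.

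The situation of a DEL planner is a pointed epistemic model, and policies in epistemic planning are functions of such models [8]. We accordingly call a protocol *memoryless* if its choices depend only on the current model up to bisimulation. We also study the narrower class of protocols given by one epistemic guard per event. Under both readings, the existence of a permissive protocol is undecidable for *every* LTL goal that is not a safety property (Theorem 3), and $\Pi^1_1$-complete for a co-Büchi goal (Theorem 4). Under the first reading, permissive protocols can be needed at every level of the hyperarithmetical hierarchy, and for linear-time goals nothing higher is needed (Theorem 5). On the way we classify memoryless synthesis for all Muller goals (Theorem 2). We also show that the regularity result of [3] fails once bisimilar histories are identified (Corollary 1).

Two earlier ideas lie behind the construction. Van der Meyden [13] and van der Meyden and Shilov [14] showed that, under perfect recall, chains of indistinguishability in a finite system can follow a computation, so that common knowledge is undecidable. Aucher and Bolander [2] stored counters in chains of worlds and tested them with epistemic preconditions. We have neither common knowledge nor epistemic preconditions, so our planner is free to cheat in the simulation, and the goal cannot notice. Instead, cheating makes certain epistemic models bisimilar, and a memoryless protocol that meets the same model twice is trapped in a loop.

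## 2 DEL models

We use the framework of [3], with finite sets of agents and atoms. *Epistemic formulas* are built from atoms with Boolean connectives and operators $K_i$, and $\hat K_i$ abbreviates $\neg K_i\neg$. An *epistemic model* $\mathcal M$ consists of a finite set of worlds, a relation for each agent, and a valuation at each world. A *propositional event model* $\mathcal E$ consists of a finite set of events, a relation for each agent, and propositional formulas $\mathrm{pre}(e)$ and $\mathrm{post}(e)(p)$ for each event $e$ and atom $p$.

The worlds of the *update* $\mathcal M\otimes\mathcal E$ are the pairs $(w,e)$ with $w\models\mathrm{pre}(e)$. Relations are taken componentwise, and $p$ holds at $(w,e)$ when $w\models \mathrm{post}(e)(p)$.

**Definition 1.** A *domain* is a triple $(\mathcal M,w,\mathcal E)$, where $w$ is a world of $\mathcal M$ and $\mathcal E$ is propositional. Its *histories* are the worlds $h=we_1\dots e_n$ of the iterated updates $\mathcal M\mathcal E^n$ that start with $w$. We write $h\models\varphi$ for $\mathcal M\mathcal E^n,h\models\varphi$. The *state* of $h$ is the bisimulation class of $(\mathcal M\mathcal E^n,h)$.

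We use the following standard facts [6]. Bisimilarity of finite pointed models is decidable. Two such models are bisimilar exactly when they satisfy the same epistemic formulas. Updates preserve bisimilarity. Thus each event induces a partial function on states, and the states with these functions form the *state space* of the domain.

## 3 Protocols and goals

A *branch* of a set of histories is an infinite sequence $we_1e_2\dots$ all of whose nonempty prefixes lie in the set. A *plan* is a branch of the set of all histories.

**Definition 2.** A *protocol* is a nonempty set of histories that is closed under nonempty prefixes and has no maximal element. A *linear goal* is a formula $\mathbf A\psi$, where $\psi$ is an LTL formula built on epistemic formulas. A protocol is a *solution* if all its branches satisfy $\psi$. An *instance* is a domain together with a linear goal.

Linear goals are a fragment of the logic $\mathrm{CTL}^*K_n$ used in [3]. As in that paper, knowledge is evaluated in the full models $\mathcal M\mathcal E^n$, whatever the protocol.

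**Theorem 1** ([3]). *Given a domain and an epistemic formula $\varphi$, one can compute a finite automaton that accepts the histories satisfying $\varphi$.*

Hence the plans satisfying $\psi$ form an effectively $\omega$-regular language. In particular, one can decide whether an instance has a solution, and a solvable instance has a regular solution.

**Definition 3.** A protocol $P$ is *memoryless* if, whenever $h,h'\in P$ have the same state, $he\in P\iff h'e\in P$ for all events $e$. It is *guarded* if there are epistemic formulas $\gamma_e$ such that $he\in P\iff h\models\gamma_e$ for all $h\in P$ and all $e$. A solution is *permissive* if it contains every memoryless solution, and *weakly permissive* if it contains every guarded solution.

Guarded protocols are memoryless, so permissive protocols are weakly permissive. The depth of the guards is not bounded. With a fixed bound there would be only finitely many guarded solutions, and their union, if nonempty, would be a regular solution.

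Let $U$ be the union of the memoryless solutions of an instance, and $U_g\subseteq U$ the union of its guarded solutions. A nonempty union of protocols is a protocol, which gives the following criterion.

> $(*)$ A permissive protocol exists if and only if the instance is solvable and all branches of $U$ satisfy $\psi$. The same holds for weakly permissive protocols and $U_g$.

**Lemma 1.**
1. *If $P$ is memoryless and $h,hu\in P$ have the same state, with $u$ nonempty, then $hu^\omega$ is a branch of $P$.*
2. *Let $\pi$ be a plan in which prefixes with the same state are followed by the same event. Then the prefixes of $\pi$ form a memoryless protocol. It is guarded if $\pi$ visits finitely many states.*

*Proof.* For (1), induction shows that for each $n$ and each prefix $u'$ of $u$, the history $hu^nu'$ lies in $P$ and has the state of $hu'$. The first claim of (2) is immediate. For the second, choose for each visited state a formula that holds there and in no other visited state. Let $\gamma_e$ be the disjunction of these formulas over the states followed by $e$. ∎

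## 4 DEL-generated models and counter machines

All domains built below have two agents $a,b$ and use equivalence relations. Fix a number $m$ of counters. The alphabet $\Gamma$ consists of the *digits* $0,\dots,m$, two *marks* $\circ$ and $\bullet$, and a symbol $\star$.

**Definition 4.** A *graph* $G$ is a finite directed multigraph with edge labels in $\Gamma$, a root, and a distinguished $\star$-loop at the root. We regard each vertex as its own source and target, with label $\varepsilon$.

The worlds of the epistemic model $[G]$ are the vertices and edges of $G$. Agent $a$ confuses worlds with the same target, and agent $b$ confuses worlds with the same source. The only atom true at a world is its label. The actual world is the distinguished loop. We write $G\sim G'$ when the pointed models $[G]$ and $[G']$ are bisimilar.

The bisimulation class of $[G]$ depends only on the *root component* of $G$, meaning the connected component of the root when directions are ignored.

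**Definition 5.** A *transducer* $T$ is a finite directed multigraph whose edges have labels $x/y$, with $x\in\Gamma\cup\{\varepsilon\}$ and $y\in\Gamma$. Exactly one edge has input $\star$, and it is a loop $\star/\star$ at an initial vertex $q$. Vertices have label $\varepsilon/\varepsilon$.

The events of $[T]$ are the vertices and edges of $T$, related as in Definition 4. An event labelled $x/y$ has precondition $x$ and makes $y$ the only true atom.

The vertices of the graph $G\times T$ are the pairs of vertices. For each vertex or edge $g$ of $G$ labelled $x$, and each edge $t$ of $T$ labelled $x/y$, there is an edge $(g,t)$ labelled $y$, from the pair of sources to the pair of targets. The distinguished loop is the pair formed by that of $G$ and the loop $\star/\star$. Comparing the definitions gives
$$[G]\otimes[T]=[G\times T].$$

We use the following transducers, called *instructions*, where $1\le i\le m$. The loop $\star/\star$ is left implicit, and a vertex *copies* $x$ if it has a loop $x/x$.

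| Instruction | Edges |
|---|---|
| $\mathsf{inc}_i$ | $q$ copies digits; $q\xrightarrow{\circ/i}r\xrightarrow{\varepsilon/\circ}f$ |
| $\mathsf{zero}_i$ | $q$ copies digits other than $i$; $q\xrightarrow{\circ/0}r\xrightarrow{\varepsilon/\circ}f$ |
| $\mathsf{dec}_i$ | $q$ copies digits other than $i$; $q'$ copies digits; $q\xrightarrow{i/0}q'\xrightarrow{\circ/0}r\xrightarrow{\varepsilon/\circ}f$ |
| $\mathsf{up}$ | $q$ copies digits and has a loop $\circ/\bullet$ |
| $\mathsf{down}$ | $q$ copies digits and has a loop $\bullet/\circ$ |
| $\mathsf{skip}$ | $q$ copies digits and marks |
| $\mathsf{blur}$ | $q$ copies marks and has loops $\varepsilon/\star$ and $d/\star$ for each digit $d$ |
| $\mathsf{start}$ | $q\xrightarrow{\varepsilon/\circ}f$ |

The first three kinds are *counter instructions*, and the first six are *ordinary*. Ordinary instructions have their usual meaning on $m$ counters, initially zero, and a flag, initially down. A sequence of them is *legal* if:

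- counter instructions and $\mathsf{up}$ occur only when the flag is down, and $\mathsf{down}$ only when it is up;
- $\mathsf{dec}_i$ occurs only when counter $i$ is positive, and $\mathsf{zero}_i$ only when it is zero.

Let $Z$ be the graph with only a root and its distinguished loop. Let $G_0$ be $Z$ with an added $\circ$-edge from the root to a second vertex. For a sequence $\sigma=T_1\dots T_n$, put $G_\sigma=G_0\times T_1\times\dots\times T_n$, associating to the left.

**Proposition 1.** *Let $\sigma$ and $\tau$ be sequences of ordinary instructions.*
1. *If both are legal and $G_\sigma\sim G_\tau$, then they contain equally many counter instructions and leave the flag in the same position.*
2. *If $\sigma$ is illegal, then $G_\sigma\times\mathsf{up}\sim G_\sigma$.*
3. *$G_\sigma\times\mathsf{blur}\sim Z$ if and only if $\sigma$ is illegal.*
4. *$Z\times\mathsf{start}\sim G_0$ and $G_\sigma\times\mathsf{blur}\times\mathsf{start}\sim G_0$.*

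*Proof.* We first show by induction that $G_\sigma$ has three properties.

- (i) The distinguished loop is the only $\star$-edge.
- (ii) Without this loop, the graph is acyclic and every vertex has at most one outgoing edge.
- (iii) A vertex entered by a mark is not the root, has no outgoing edge, and is entered only by marks.

They hold for $G_0$. The instructions $\mathsf{skip}$, $\mathsf{up}$ and $\mathsf{down}$ at most delete marks or exchange them, which preserves all three.

Consider a counter instruction. Only its loop $\star/\star$ outputs $\star$, which gives (i). Each of its vertices has either a single outgoing edge, with input $\varepsilon$, or outgoing edges with distinct inputs in $\Gamma$. This bounds the out-degree. Its edge with input $\varepsilon$ lies on no cycle, so a cycle of the product would project to a cycle of the old graph. This gives (ii). Finally, the marks of the product are exactly the edges that enter vertices $(v,f)$, which gives (iii).

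Ignoring the distinguished loop, there is one maximal path from the root. Call its label the *trace*. The trace of $G_\sigma\times T$ is the output of $T$ run on the trace of $G_\sigma$ until no edge applies. The table now gives, by induction:

- If $\sigma$ is legal and has $n$ counter instructions, the trace consists of $n$ digits followed by a mark. For $i\ge1$, the number of occurrences of $i$ is the value of counter $i$. The mark is $\circ$ if the flag is down and $\bullet$ if it is up.
- If $\sigma$ is illegal, the trace has no mark. Indeed, the first illegal instruction blocks before it outputs a mark, and an ordinary instruction outputs a mark only after reading one.

In the second case the whole root component has no mark. By (ii), the maximal paths from adjacent vertices end at the same vertex, so all maximal paths in the component end at one vertex. By (iii), a mark in the component would enter this vertex, and the path from the root would then end with a mark too.

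For (1), let $\delta$ be the disjunction of the digits. For a mark $x$, put
$$\mu_0^x=\hat K_b\,x,\qquad \mu^x_{n+1}=\hat K_b\bigl(\delta\wedge\hat K_a(\varepsilon\wedge\mu^x_n)\bigr).$$
This formula holds at a vertex exactly when some path from it reads $n$ digits and then $x$. The actual world is in the $b$-class of the root, so it satisfies $\mu_n^x$ exactly when the trace has this form. Bisimilar models agree on these formulas.

For (2), $\mathsf{up}$ leaves a component without marks unchanged.

For (3), $\mathsf{blur}$ turns digits into $\star$, keeps marks, and adds a $\star$-loop at each vertex. If $\sigma$ is illegal, every $a$-class and every $b$-class in the root component then shows exactly the labels $\varepsilon$ and $\star$. The same is true in $[Z]$, so equality of labels is a bisimulation. If $\sigma$ is legal, a mark is reachable from the actual world, which is not so in $[Z]$.

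For (4), let $G$ be any graph with a $\star$-loop at each vertex. Labelled by its outputs, $\mathsf{start}$ is the graph $G_0$. The second projection from $[G\times\mathsf{start}]$ to $[G_0]$ preserves labels and relations. Because of the loops, it maps each $a$-class onto an $a$-class and each $b$-class onto a $b$-class. It is therefore a bisimulation. ∎

**Definition 6.** Let $B$ be a finite set of fresh atoms and $\Sigma=2^B$. A *program* is a finite directed multigraph of *locations*, one of them initial. Each edge carries an instruction, and each location $\ell$ carries a letter $\lambda(\ell)\in\Sigma$. A program also has an initial graph, which is $G_0$ unless stated otherwise.

A program defines a domain, in which locations are further atoms. The initial model is that of the initial graph, with the initial location and the atoms of its letter made true everywhere. The event model is the disjoint union of one copy of $[T]$ for each program edge $\ell\xrightarrow{T}\ell'$. In this copy, an event labelled $x/y$ has precondition $x\wedge\ell$ and sets the valuation to $\{y,\ell'\}\cup\lambda(\ell')$.

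Every history satisfies $\star$, so it can be extended by exactly one event for each program edge leaving its location. We therefore identify histories with finite paths of the program from the initial location, *legal or not*. Two histories have the same state exactly when they end in the same location and their instruction sequences produce $\sim$-equivalent graphs. An LTL formula over $B$ sees only the letters of the visited locations.

To *subdivide* an edge is to replace it by a path through new locations, with the original instruction on the first edge and $\mathsf{skip}$ on the others.

A *counter machine* is a program that uses only counter instructions and has a final location without outgoing edges. An *accepting run* is a legal path to that location. Such machines can guess a number with an $\mathsf{inc}$ loop. They can also carry out any algorithm deterministically, that is, with exactly one legal edge at each step [15].

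The histories of a domain form a regular tree [3]. The state space behaves differently.

**Corollary 1.** *There is a domain whose state space has an undecidable existential first-order theory. Hence this state space is not isomorphic to any automatic structure.*

*Proof.* Take a counter machine whose accepting runs leave in counter 1 exactly the elements of the halting set. Add a $\mathsf{skip}$ edge $e$ from the final location to a new location with a $\mathsf{dec}_1$ loop $d$. From there, add a $\mathsf{zero}_1$ edge $z$ to another new location with an $\mathsf{up}$ loop $t$.

By Proposition 1(1) and (2), $t$ changes the state after a path exactly when that path is legal. So $n$ is in the halting set if and only if there is a state from which $ed^nz$ and $ed^nzt$ lead to different states. This is an existential sentence computable from $n$. Automatic structures have decidable first-order theories [10]. ∎

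## 5 Memoryless protocol synthesis

We begin with upper bounds, which hold for any number of agents and arbitrary relations. We refer to [16, 17] for the arithmetical and analytical hierarchies.

**Lemma 2.** *Uniformly in the instance, $U_g$ is $\Sigma^0_1$ and $U$ is $\Sigma^1_1$.*

*Proof.* By Theorem 1, a family of guards generates an effectively regular set of histories. One can decide whether this set is a solution. Enumerating the families therefore enumerates $U_g$.

For $U$, we must remove the universal quantifier over branches. Call a memoryless protocol *thin* if it allows more than one event in only finitely many states.

Every $h\in U$ lies in a thin solution. To see this, take a memoryless solution $P$ containing $h$. In each state of a proper prefix of $h$, keep the events that $h$ uses in that state. In each other state occurring in $P$, keep one event allowed by $P$. These choices generate a thin protocol inside $P$ that contains $h$.

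Next, if a thin protocol $P$ has a branch $\pi$ violating $\psi$, it has such a branch computable from $P$. If $\pi$ meets the states with several allowed events only finitely often, then $\pi$ itself is computable from $P$. Otherwise some state occurs infinitely often on $\pi$. Take an accepting run on $\pi$ of a Büchi automaton for $\neg\psi$. There are two positions that agree both on the epistemic state and on the automaton state, with an accepting automaton state between them. Repeating this segment gives an ultimately periodic plan that violates $\psi$. By Lemma 1(1), it is a branch of $P$.

Thus $h\in U$ if and only if there is a thin protocol $P\ni h$ all of whose $P$-computable branches satisfy $\psi$. The condition on $P$ is arithmetical. It is so uniformly, since $\psi$ can be translated into a deterministic Muller automaton. ∎

The next lemma turns memorylessness into a test of legality. A *checkpoint* is a location with a loop, possibly subdivided, that carries $\mathsf{up}$.

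**Lemma 3.** *Let $c$ be a checkpoint, and suppose that $\psi$ fails on every plan that ends by repeating its loop forever. Let $h$ be a history that ends in $c$ and uses only ordinary instructions. If some memoryless solution allows $h$ to enter the loop, then $h$ is legal.*

*Proof.* Let $u$ be the loop. Its inner locations have one outgoing edge each, so the solution contains $hu$. If $h$ is illegal, then $h$ and $hu$ have the same state by Proposition 1(2). Lemma 1(1) then gives the violating branch $hu^\omega$. ∎

From a computable tree $S\subseteq\mathbb N^{<\omega}$ we effectively build a program $\Pi_S$. It stores a finite sequence in its counters, initially the empty one, and works in rounds.

In each round it guesses a number with an $\mathsf{inc}$ loop. It then deterministically appends the number to the sequence and tests whether the result is in $S$. If not, it moves to a location without outgoing edges. If so, it moves to a checkpoint $c$. Besides its loop, $c$ has one outgoing edge, which carries $\mathsf{down}$ and begins the next round. All edges that leave other locations carry counter instructions.

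Call a plan *recurrent* if it is legal and takes the checkpoint loop infinitely often.

**Lemma 4.** *The following hold in every subdivision of $\Pi_S$.*
1. *Recurrent plans are in bijection with the infinite branches of $S$, and each computes its branch.*
2. *The prefixes of a legal history have pairwise distinct states.*

*Proof.* A legal plan takes the loop exactly once after each arrival at $c$ from the rest of the program. It is therefore determined by its guesses, which gives (1).

For (2), suppose that two prefixes have the same state. By Proposition 1(1), the segment between them is a closed walk without counter instructions that restores the flag. A nonempty closed walk without counter instructions stays on the checkpoint loop. It thus contains $\mathsf{up}$ but not $\mathsf{down}$, and being legal, it changes the flag. This is a contradiction. ∎

For $\mathcal F\subseteq 2^\Sigma$, let $\psi_{\mathcal F}$ be the LTL formula saying that the set of letters seen infinitely often belongs to $\mathcal F$. We call $\mathbf A\psi_{\mathcal F}$ a *Muller goal*. Say that $\mathcal F$ *splits* if there are $X,Y\notin\mathcal F$ with $X\cap Y\neq\emptyset$ and $X\cup Y\in\mathcal F$. This condition comes from the study of memoryless strategies by McNaughton [12] and Zielonka [19], and part (1) below is the classical argument.

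Parity conditions do not split. The condition $\mathbf{GF}p\wedge\mathbf{GF}q$ splits, with $X=\{\emptyset,\{p\}\}$ and $Y=\{\emptyset,\{q\}\}$.

**Theorem 2.** *Fix a Muller goal $\mathbf A\psi_{\mathcal F}$.*
1. *If $\mathcal F$ does not split, every solvable instance has a solution with propositional guards. The existence of a memoryless or guarded solution is then decidable.*
2. *If $\mathcal F$ splits, the existence of a memoryless solution is $\Sigma^1_1$-complete, and the existence of a guarded solution is $\Sigma^0_1$-complete.*

*Proof.* (1) The valuation of a history determines the executable events and the valuations they produce. Plans are therefore the infinite paths from a fixed vertex in a finite multigraph of valuations.

Take a plan satisfying $\psi_{\mathcal F}$. The edges that it uses infinitely often form a strongly connected subgraph whose set of letters is in $\mathcal F$. Write this subgraph as a union of simple cycles, each after the first sharing a vertex with an earlier one. If no cycle had its set of letters in $\mathcal F$, then by induction neither would their union, since $\mathcal F$ does not split. So some simple cycle has its set of letters in $\mathcal F$. Follow a shortest path to this cycle and then repeat the cycle. In this plan the valuation determines the next event.

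(2) The upper bounds follow from Lemma 2. Let $X,Y$ witness the split, and let $o\in X\cap Y$. Given a program with one checkpoint, we *colour* it as follows. Every location gets the letter $o$. The checkpoint loop is subdivided with one new location for each letter of $X$, and every other edge with one new location for each letter of $Y$. The new locations carry these letters.

A plan of the coloured program satisfies $\psi_{\mathcal F}$ exactly when it takes the checkpoint loop infinitely often and also takes other edges infinitely often. In particular, Lemma 3 applies.

Colour $\Pi_S$. By Lemma 3, every branch of a memoryless solution is recurrent. Conversely, a recurrent plan satisfies $\psi_{\mathcal F}$, and its prefixes form a memoryless protocol by Lemmas 4(2) and 1(2). So a memoryless solution exists if and only if $S$ has an infinite branch. This property is $\Sigma^1_1$-complete for a suitable uniformly computable sequence of trees [16].

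For guarded solutions, take a counter machine $N$. Add a $\mathsf{skip}$ edge from its final location to a new checkpoint $c$. Add a path carrying $\mathsf{down},\mathsf{blur},\mathsf{start}$ from $c$ back to the initial location, and colour the result.

Suppose that a guarded solution exists. Lemma 3, applied to the first entry of one of its branches into the checkpoint loop, gives an accepting run of $N$.

Conversely, given an accepting run $\rho$, consider the plan
$$(\rho\;\mathsf{skip}\;\mathsf{up}\;\mathsf{down}\;\mathsf{blur}\;\mathsf{start})^\omega,$$
with the subdivisions understood. It satisfies $\psi_{\mathcal F}$, and by Proposition 1(4) it returns to its initial state after each period. Within one period, two visits to a location differ in the number of counter instructions executed or in the flag. Their states are thus distinct by Proposition 1(1), and Lemma 1(2) gives a guarded solution. The existence of an accepting run is $\Sigma^0_1$-hard. ∎

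## 6 Permissive protocol synthesis

For parity goals, Theorem 2 says that finding one memoryless solution is no harder than finding a solution. Containing all of them is another matter.

An LTL formula is a *safety* formula if every word that violates it has a finite prefix with no satisfying extension.

**Theorem 3.** *Fix an LTL formula $\psi$ over $B$, and take $\mathbf A\psi$ as the goal.*
1. *If $\psi$ is a safety formula, every solvable instance has a greatest solution, which is effectively regular. The existence of a permissive or weakly permissive protocol is then decidable.*
2. *Otherwise both existence problems are $\Sigma^0_2$-hard. For $\psi=\mathbf Fp$, both are $\Sigma^0_2$-complete.*

*Proof.* (1) The prefixes of the plans satisfying $\psi$ form an effectively regular protocol that contains every solution. By safety, all its branches satisfy $\psi$.

(2) Let $L\subseteq\Sigma^\omega$ be the language of $\psi$. The words outside $L$ all of whose prefixes extend to words of $L$ form a nonempty $\omega$-regular language. This language contains a word $uv^\omega$.

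The residuals $(uv^n)^{-1}L$ are nonempty, and there are finitely many of them. After replacing $u$ by some $uv^i$ and $v$ by some $v^j$, we may assume that they are all equal. Appending $vv$ to $u$, we may also assume that $|u|\geq2$ and that $u$ ends with $v$. The common residual contains a word $xy^\omega$. Hence
$$uv^\omega\notin L,\qquad uv^nxy^\omega\in L\quad\text{for all }n\ge0.$$

*The program.* Given a counter machine $N$, add a location $H$, a $\mathsf{start}$ edge from $H$ to the initial location of $N$, and a $\mathsf{blur}$ edge from the final location of $N$ to $H$. Subdivide each edge into $|v|$ edges. Choose the letters so that the locations entered along each of these paths spell $v$. The old locations thus all carry the last letter of $v$.

Add a path of $\mathsf{skip}$ edges from a new initial location to $H$, whose locations spell $u$. Add also an *exit*: a path of $\mathsf{skip}$ edges from $H$ leading into a cycle of $\mathsf{skip}$ edges, whose new locations spell $xy^\omega$. The initial graph is $Z$. A plan satisfies $\psi$ exactly when it takes the exit.

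Let $\pi_0$ be the plan that exits on its first visit to $H$. For an accepting run $\rho$, let $\pi_\rho$ be the plan that goes from $H$ through $\mathsf{start}$, $\rho$ and $\mathsf{blur}$, and then exits.

*Each of these plans gives a guarded solution.* In $\pi_\rho$, two visits to a location of the subdivided machine are separated by a counter instruction, so their states differ by Proposition 1(1). The two visits to $H$ have different states by Proposition 1(3). The exit offers no choice and contributes finitely many states. So Lemma 1(2) applies to $\pi_\rho$, and likewise to $\pi_0$.

*Memoryless solutions have no other branches.* A branch of a memoryless solution takes the exit. It repeats no state before doing so, since Lemma 1(1) would otherwise give a branch that never exits. By Proposition 1(4), the first two uses of $\mathsf{start}$ would lead to the same state, so $\mathsf{start}$ is used at most once. If it is used, the branch crosses $N$, returns to $H$ and exits. Its two states at $H$ differ, so the path through $N$ is legal by Proposition 1(3).

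Thus $U=U_g$, and this set consists of the prefixes of $\pi_0$ and of the plans $\pi_\rho$. If $N$ has finitely many accepting runs, these plans are the only branches of $U$. Otherwise $U$ contains arbitrarily long histories that have not exited, and by König's lemma it has a branch that never exits.

By $(*)$, a permissive or weakly permissive protocol exists exactly when $N$ has finitely many accepting runs. Let $N$ guess a number and run a given Turing machine on it. This reduces the finiteness problem for recursively enumerable sets, which is $\Sigma^0_2$-complete [16], to both problems.

*The upper bound for $\mathbf Fp$.* Call a history *pending* if none of its prefixes satisfies $p$. By $(*)$ and König's lemma, a weakly permissive protocol exists exactly when the instance is solvable and the pending histories of $U_g$ have bounded length. By Lemma 2 this is a $\Sigma^0_2$ condition. It remains to show that $U$ and $U_g$ have the same pending histories.

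A memoryless solution $P$ has finitely many pending histories, again by König's lemma. Let $s_1,\dots,s_k$ be their states. Choose mutually exclusive formulas $\chi_j$ such that $\chi_j$ holds in $s_j$ and determines the valuation. Call an event $e$ *viable* at $h$ if $he$ is a prefix of a plan. This depends only on the valuation of $h$.

Where $\chi_j$ holds, allow the events that $P$ allows in $s_j$. Where no $\chi_j$ holds, allow the viable events. All allowed events are viable, so these guards generate a protocol. It has the same pending histories as $P$, and is therefore a solution. ∎

Already for a co-Büchi goal, which is a parity goal with two priorities, the problem is as hard as it can be for linear goals.

**Theorem 4.** *For linear goals, the existence of a permissive protocol is in $\Pi^1_1$, and it is $\Pi^1_1$-hard for the goal $\mathbf{AFG}\neg p$. The same holds for weakly permissive protocols. Moreover, some domain has a permissive protocol for this goal but no regular weakly permissive one.*

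*Proof.* By Lemma 2, the existence of a branch of $U$, or of $U_g$, that violates $\psi$ is $\Sigma^1_1$. The upper bounds follow by $(*)$.

For hardness, take $\Pi_S$ and subdivide its checkpoint loop with one new location, the only one where $p$ holds. Add an *escape*: a $\mathsf{skip}$ edge from $c$ to a new location with a $\mathsf{skip}$ loop. A plan satisfies $\mathbf{FG}\neg p$ exactly when it takes the checkpoint loop finitely often. The instance is solvable, for example by guessing forever.

Suppose that $S$ has no infinite branch. By Lemma 3, a branch of $U$ that takes the checkpoint loop infinitely often would be recurrent, and by Lemma 4(1) there is no recurrent plan. So a permissive protocol exists.

In all cases, every legal history ending in $c$ belongs to $U_g$. Indeed, continuing it with the escape gives a guarded solution, by Lemmas 4(2) and 1(2). If $S$ has an infinite branch, the corresponding recurrent plan is therefore a branch of $U_g$ that violates the goal. Then no weakly permissive protocol exists. This proves hardness for both problems.

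For the last claim, let $S$ contain arbitrarily long sequences but have no infinite branch. A permissive protocol then exists. Every weakly permissive protocol $P$ contains histories with arbitrarily many traversals of the checkpoint loop. If a deterministic finite automaton accepted $P$, two traversals in one such history would end in the same automaton state. Repeating the segment between them would give a branch of $P$ on which $p$ holds infinitely often. ∎

We finally ask how complicated a permissive protocol must be when one exists. Recall that the hyperarithmetical sets are the $\Delta^1_1$ sets. They include the halting set, true first-order arithmetic, and the iterated Turing jumps along all computable ordinals.

**Theorem 5.**
1. *If an instance with a linear goal has a permissive protocol, it has a hyperarithmetical one.*
2. *Let $\mathcal F$ split; for example, take the goal $\mathbf A(\mathbf{GF}p\wedge\mathbf{GF}q)$. For every hyperarithmetical set $C$, there is a domain in which permissive protocols for $\mathbf A\psi_{\mathcal F}$ exist and all of them compute $C$.*

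*Proof.* (1) We use the standard boundedness argument. If $U$ is empty, any regular solution is permissive, so assume that $U$ is nonempty. By Lemma 2 and the Kleene–Brouwer normal form [17], there are uniformly computable linear orders $<_h$ such that $h\notin U$ exactly when $<_h$ is a well-order. For a computable linear order $R$, put
$$X_R=\{h : h\in U\text{, or }R\text{ embeds into }<_h\}.$$
This set is $\Sigma^1_1$ uniformly in an index of $R$. Call $R$ *bad* if $X_R$ has a branch violating $\psi$. The indices of bad orders form a $\Sigma^1_1$ set.

If $R$ is not a well-order, then $X_R=U$, so $R$ is not bad by $(*)$. The set of indices of computable well-orders is not $\Sigma^1_1$. Hence some computable well-order $R$ is not bad.

For this $R$, we have $h\notin X_R$ exactly when $<_h$ embeds into a proper initial segment of $R$. That condition is $\Sigma^1_1$, so $X_R$ is hyperarithmetical. Let $P$ be the set of prefixes of branches of $X_R$. By König's lemma, $P$ is arithmetical in $X_R$. It is a protocol that contains $U$, and all its branches satisfy $\psi$.

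(2) For each hyperarithmetical $C$ there is a computable tree $S\subseteq\mathbb N^{<\omega}$ with exactly one infinite branch, such that this branch computes $C$ (see [17, Chapter II] and [9]). Colour $\Pi_S$ as in the proof of Theorem 2. It has a unique recurrent plan $\pi$, and $\pi$ computes $C$. By that proof, the prefixes of $\pi$ form the only memoryless solution, which is therefore permissive.

Let $P$ be any permissive protocol. Its legal histories form a tree over a finite alphabet, which is computable from $P$ and has $\pi$ as a branch. Every branch of this tree is legal and satisfies $\psi_{\mathcal F}$, so it is recurrent and equals $\pi$.

To compute the first $n$ events of $\pi$ from $P$, search for a level of the tree beyond $n$ on which all histories agree on their first $n$ events. König's lemma guarantees that there is one. So $P$ computes $\pi$, and hence $C$. ∎

## 7 Discussion

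The automata of [3] describe the tree of histories and every epistemic property of bounded depth. They cannot tell when two histories reach the same epistemic state, and the notion of permissiveness studied here depends on exactly this. Among fixed LTL goals, its existence problem is decidable only for safety goals, where a greatest solution is already available.

Two restrictions restore effective synthesis for linear goals. One is to bound the depth of the guards, as noted in Section 3. The other is to allow a single agent with equivalence relations. A state is then determined by the actual valuation and the set of valuations that the agent considers possible. There are finitely many memoryless solutions, and their union, if nonempty, is permissive. So with equivalence relations, the two agents in our lower bounds are necessary.

Our upper bounds cover linear goals only, and the exact complexity for full $\mathrm{CTL}^*K_n$ remains to be determined. The lower bound of Theorem 5 uses a goal that splits, and we do not know whether a parity goal can force the same degrees over equivalence relations. Finally, the construction relies on postconditions, which leaves open the case of propositional events that change no facts.
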